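# On the limit sets of inconsistent Bayes estimates of location

Claude

*Autonomous unpublished manuscript*

A center of symmetry is estimated using a Dirichlet prior on the error distribution. For a class of smooth, unimodal, heavy-tailed base densities that includes the Cauchy, the posterior can oscillate over any prescribed finite symmetric set. If the Dirichlet is symmetrized, every positive symmetric base density fails: for a residual set of symmetric sampling densities, the Bayes estimates are almost surely dense in the line. With a normal prior on the center and a base density whose logarithm is Lipschitz, the symmetrized estimates can also diverge arbitrarily fast.

## 1. Introduction

A quantity $\theta$ is measured repeatedly, with results

$$X_i=\theta+\varepsilon_i. \tag{1.1}$$

The errors are independent draws from an unknown $F$, and $\theta$ is estimated by its posterior mean. We study two priors, both of which make $\theta$ and $F$ independent and give $\theta$ a density $f$. Under the *plain* prior, $F$ is Dirichlet with parameter measure $\alpha$ (Ferguson, 1973). Under the *symmetrized* prior, $F$ is the average of such a random distribution and its reflection through 0 (Dalal, 1979). Write $\pi_n$ and $\bar\pi_n$ for the respective posterior distributions of $\theta$ given $X_1,\dots,X_n$.

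The following assumptions hold throughout. The density $f$ is continuous and strictly positive, with $\int|\theta|f(\theta)\,d\theta<\infty$. The probability $\alpha/\|\alpha\|$ has a symmetric, strictly positive density $g=e^{-M}$, called the *base density*. The data are in fact independent draws from a density $h$ symmetric about 0, so the true value of $\theta$ is 0.

Diaconis and Freedman (1986, Theorems 1 and 3) took $f$ normal and $g$ Cauchy. They found a smooth, compactly supported $h$ for which both posteriors alternate forever between two false values $\pm\gamma$. They noted that other $t$-densities would serve, and that a convexity condition on the log base density restores consistency of $\pi_n$ for essentially every $h$. This leaves two questions: how bad can the oscillation be, and can it be prevented by the choice of $g$?

For a probability $\pi$ on the line, put $d(\pi,t)=\int|\theta-t|\,\pi(d\theta)$. When this is small, $\pi$ is concentrated near $t$ and its mean is near $t$. Say that $\pi_n$ *has limit set* $K$, where $K$ is closed, if almost surely

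$$\int \operatorname{dist}(\theta,K)\,\pi_n(d\theta)\to0
\qquad\text{and}\qquad
\liminf_n d(\pi_n,t)=0\ \text{ for every }t\in K. \tag{1.2}$$

The same definition applies to $\bar\pi_n$. The Diaconis–Freedman example corresponds to $K=\{-\gamma,\gamma\}$. Our first result replaces this pair by any finite symmetric set, and the Cauchy by any base density such that

$$M\in C^2,\qquad M'\ge0\text{ on }[0,\infty),\qquad \lim_{x\to\infty}M'(x)=0,\qquad \int|M''|<\infty. \tag{1.3}$$

All $t$-densities qualify, as do the densities proportional to $\exp\{-(1+x^2)^{a/2}\}$ with $0<a<1$.

**THEOREM 1.** *Assume (1.3), and let $K$ be any nonempty finite set symmetric about 0. There is a symmetric, compactly supported $C^\infty$ density $h$ for which $\pi_n$ and $\bar\pi_n$ both have limit set $K$. This density has a strict global maximum at 0 and is positive inside its interval of support. Moreover, there are positive numbers $p_t$, $t\in K$, with sum 1, such that for all small $\eta>0$,*

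$$P\{d(\pi_n,t)<\eta\}\to p_t,\qquad P\{d(\bar\pi_n,t)<\eta\}\to p_t .$$

*If $M$ is also real analytic, as it is for $t$-densities, no compactly supported $h$ gives an infinite limit set.*

Berk (1966) showed that a posterior computed from an incorrect model concentrates on the Kullback–Leibler minimizers; see also Bunke and Milhaud (1998) and Kleijn and van der Vaart (2006). Uniqueness of the minimizer in location problems was studied by Freedman and Diaconis (1982) and Mizera (1994). The new step in Theorem 1 is to solve the inverse problem, in which $g$ and the minimizers are given and $h$ must be found.

For the symmetrized prior, much more can go wrong once compact support is given up. Let $\mathcal S$ be the space of symmetric densities with the $L^1$ metric. Let $\mathcal S_\infty$ be the space of symmetric $C^\infty$ densities, where convergence means $L^1$ convergence together with locally uniform convergence of all derivatives. Both spaces are completely metrizable. A set is *residual* if it contains a countable intersection of dense open sets; such a set is dense.

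**THEOREM 2.** *Let $f$ and $g$ be any densities satisfying the standing assumptions. For a residual set of $h$ in $\mathcal S$, and likewise in $\mathcal S_\infty$, the limit set of $\bar\pi_n$ is the whole line. For these $h$, almost surely every real number is a limit point of the Bayes estimates.*

No smoothness, shape or tail condition is placed on $g$. In particular, log concavity does not help. The use of category goes back to Freedman (1965), who obtained wild behavior for most pairs of prior and sampling distribution on the integers. Here the prior is a standard one and is fixed in advance.

In Theorem 2 the posterior still returns to the truth from time to time. The next result allows infinite limit sets to be prescribed, and shows that the posterior may also leave every bounded set for good. It covers the Cauchy, $t$, logistic and Laplace base densities, but not the normal.

**THEOREM 3.** *Let $f$ be standard normal and $M$ Lipschitz. Fix a symmetric density $h_0$ and $0<\beta<1$. Consider $h=(1-\beta)h_0+\beta q$, where $q$ is a symmetric $C^\infty$ density, bounded by 1 and vanishing on $[-1,1]$.*

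(a) *For any closed symmetric set $K$ containing 0, there is such a $q$ for which $\bar\pi_n$ has limit set $K$.*

(b) *For any real sequence $r_n$, there is such a $q$ for which, almost surely, $\bar\pi_n\{|\theta|>r_n\}\to1$ and the mean $\bar\theta_n$ of $\bar\pi_n$ satisfies*

$$|\bar\theta_n|>r_n\ \text{ for all large }n,\qquad \limsup\bar\theta_n=+\infty,\qquad\liminf\bar\theta_n=-\infty .$$

If $h_0$ is normal or Cauchy and $\beta$ is small, this $h$ is smooth and positive, with a strict global maximum at 0. The sample median is then consistent.

For comparison, we determine when the plain prior is safe. Call $\pi_n$ *consistent* if $\pi_n\{|\theta|<\eta\}\to1$ almost surely for each $\eta>0$.

**THEOREM 4.** *Suppose $M$ is continuous. Then $\pi_n$ is consistent for every symmetric density $h$ if and only if $M$ is strictly convex and Lipschitz.*

Sufficiency is the familiar argument for convex $M$-estimates (Huber, 1964), and makes precise the remark of Diaconis and Freedman mentioned above. Failure for light tails is also to be expected. With $f$ and $g$ normal, the estimate is essentially the sample mean, whose limit points can fill the line (Kesten, 1970). The interest of Theorem 4 lies in its contrast with Theorem 2. With a logistic base density, the plain posterior is consistent at every symmetric density. Once the correct information that the errors are symmetric is added by symmetrizing the prior, the estimates become dense in the line for a residual set of these densities.

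Doss (1984, 1985) found inconsistent estimates for related priors on symmetric distributions and on distributions with median 0. Linero (2026) treats a different failure, caused by a prior on $\|\alpha\|$. For positive results with priors that sit on densities, see Ghosal, Ghosh and Ramamoorthi (1999) and Chae (2015).

Theorems 1 to 4 are proved in Sections 2 to 5, respectively.

## 2. The first construction

We start from the posterior formulas in Lemmas 2.1 and 3.1 of Diaconis and Freedman (1986). Write $\delta_x$ for unit mass at $x$, and put

$$S_n(\theta)=\sum_{i=1}^nM(X_i-\theta),\qquad \theta_{ij}=\tfrac12(X_i+X_j),\qquad \Delta_{ij}=\tfrac12(X_i-X_j).$$

**LEMMA 2.1.** *For Lebesgue-almost all data, each posterior is proportional to $\mu_n(d\theta)=e^{-S_n(\theta)}m_n(d\theta)$. For the plain prior, $m_n(d\theta)=f(\theta)\,d\theta$. For the symmetrized prior,*

$$m_n(d\theta)=f(\theta)\,d\theta+\kappa\sum_{i<j}\frac{f(\theta_{ij})}{g(\Delta_{ij})}\,\delta_{\theta_{ij}}(d\theta), \tag{2.1}$$

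*where $\kappa>0$ depends only on $\|\alpha\|$.*

We recall the source of (2.1), because Section 3 uses it. Under the symmetrized prior, the errors can be generated independently of $\theta$ as follows (Blackwell and MacQueen, 1973; Korwar and Hollander, 1973). Choose a random partition of $\{1,\dots,n\}$ from a certain exchangeable law, under which every partition has positive probability. Give the blocks independent values drawn from $g$. Let $\varepsilon_i$ be the value of the block containing $i$, times an independent fair sign.

If the $X_i$ are distinct and the $\theta_{ij}$ are distinct, there are only two possibilities. All blocks may be singletons, in which case $(\theta,X_1,\dots,X_n)$ has density $fe^{-S_n}$. Or the only other block is one pair $\{i,j\}$ with opposite signs. Then $\theta=\theta_{ij}$, and the data have density $\frac12f(\theta_{ij})e^{-S_n(\theta_{ij})}/g(\Delta_{ij})$. Bayes' rule gives (2.1).

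Assume (1.3) for the rest of this section. Then $M$ is Lipschitz, and $M(x)\to\infty$ as $|x|\to\infty$. The task is to make

$$H(\theta)=\int M(x-\theta)h(x)\,dx=(M*h)(\theta)$$

attain its minimum exactly on $K$. A duality argument will do this with a signed function in place of $h$. We then make the function positive by adding a wide plateau. Because $M'\to0$, the plateau changes $H$ by little more than a constant near $K$.

A *test function* is a compactly supported $C^\infty$ function. Let $\phi(\xi)=\int M''(x)\cos(\xi x)\,dx$ be the Fourier transform of $M''$.

**LEMMA 2.2.** *There are positive $\xi_j\to0$ with $\phi(\xi_j)\ne0$.*

PROOF. Suppose $\phi$ vanishes near 0. Choose an even Schwartz function $v$ with $\int v=1$ whose Fourier transform is supported where $\phi=0$. Then $(M*v)''=M''*v=0$. Being even, $M*v$ is constant. But $M-M*v$ is bounded, because $M$ is Lipschitz. Hence $M$ is bounded, a contradiction. □

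The moment argument in the next proof is a classical device from the theory of analytic characteristic functions; see Linnik and Ostrovskii (1977).

**LEMMA 2.3.** *For bounded even $C^\infty$ functions $V$, let $\Lambda(V)=\Lambda_0(V)+\int V\,d\sigma$, where $\Lambda_0$ is a Schwartz distribution with compact support and $\sigma$ is a finite nonnegative measure. Suppose $\Lambda(M''*\psi)=0$ for all even test functions $\psi$. Then $\Lambda(1)=0$, and $\Lambda(\psi)=0$ for all such $\psi$.*

PROOF. Let $\lambda(\xi)=\Lambda(\cos(\xi\,\cdot))$. This function is even, continuous and polynomially bounded. Fourier inversion gives

$$\Lambda(\psi)=\frac1{2\pi}\int\hat\psi\lambda,\qquad \Lambda(M''*\psi)=\frac1{2\pi}\int\hat\psi\phi\lambda .$$

So it is enough to show that $\lambda\equiv0$. The last integral vanishes for even test functions by hypothesis, and for odd ones by parity. Thus the tempered distribution $\phi\lambda$ has Fourier transform zero. Hence $\phi\lambda\equiv0$, and $\lambda(\xi_j)=0$ for all $j$.

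The function $e(\xi)=-\Lambda_0(\cos(\xi\,\cdot))$ is even and entire. Write it as $\sum_r(-1)^re_r\xi^{2r}/(2r)!$. We know that $\int\cos(\xi_j\theta)\,\sigma(d\theta)=e(\xi_j)$, and we claim that

$$\int\theta^{2r}\,\sigma(d\theta)=e_r\qquad(r=0,1,\dots). \tag{2.2}$$

For $r=0$, let $j\to\infty$. Now suppose (2.2) holds below $r$, and put

$$\rho_r(x)=(-1)^r\Big[\cos x-\sum_{l<r}(-1)^l\frac{x^{2l}}{(2l)!}\Big].$$

Then $0\le\rho_r(x)\le x^{2r}/(2r)!$, and $\rho_r(x)/x^{2r}\to1/(2r)!$ as $x\to0$. By the induction hypothesis,

$$\xi_j^{-2r}\int\rho_r(\xi_j\theta)\,\sigma(d\theta)\to e_r/(2r)!.$$

Fatou's lemma shows that the moment of order $2r$ is finite. Dominated convergence then gives (2.2).

Since $e$ is entire, (2.2) justifies integrating the cosine series term by term. So $\int\cos(\xi\theta)\,\sigma(d\theta)=e(\xi)$ for all $\xi$, that is, $\lambda\equiv0$. □

Fix $K$ as in Theorem 1. Put

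$$\omega(\theta)=\prod_{t\in K}(\theta-t),\qquad w=\frac{\omega^2}{1+\omega^2},\qquad JV=\big(V(t),V'(t)\big)_{t\in K}.$$

The function $w$ is even, and lies between two positive multiples of $\min\{\operatorname{dist}(\theta,K)^2,1\}$. Let $\mathcal E$ be the linear space of functions $W=c+M''*\psi$, with $c$ real and $\psi$ an even test function. Each such $W$ is even and smooth, is bounded along with each of its derivatives, and has limit $W(\infty)=c$ at $\pm\infty$.

**LEMMA 2.4.** (a) *There is a linear map $\Pi$ from the even $C^\infty$ functions into $\mathcal E$ such that $\Pi V$ depends only on $JV$, and $J\Pi V=JV$.*

(b) *Some $W\in\mathcal E$ has $JW=0$ and $W\ge w$ everywhere.*

PROOF. (a) The vectors $JV$ form a finite-dimensional space, and each of them comes from an even test function. If $J\mathcal E$ were a proper subspace, some linear combination of the coordinates of $J$ would vanish on $\mathcal E$ but not on every even test function. This contradicts Lemma 2.3 with $\sigma=0$. Define $\Pi$ by choosing preimages in $\mathcal E$ for a basis.

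(b) If $W\in\mathcal E$ and $JW=0$, then $W/w$ extends continuously to the compact space $\mathbb R\cup\{\infty\}$. It suffices to find one extension that is strictly positive, since we can then rescale. Suppose there is none. The extensions then form a linear space that misses the open convex cone of strictly positive functions. By the Hahn–Banach and Riesz theorems, some probability $\nu$ on $\mathbb R\cup\{\infty\}$ gives all the extensions integral 0.

For bounded even $C^\infty$ functions $V$, define

$$\Lambda(V)=\int_{\mathbb R}\frac{V-\Pi V}{w}\,d\nu-\nu\{\infty\}\,(\Pi V)(\infty),$$

with the integrand extended to $K$ by continuity. Applying the defining property of $\nu$ to $V-\Pi V$ gives

$$\Lambda(V)=-\nu\{\infty\}V(\infty)\qquad(V\in\mathcal E). \tag{2.3}$$

In particular, $\Lambda(M''*\psi)=0$.

Let $\chi$ be an even test function with $0\le\chi\le1$ and $\chi=1$ near $K$. By Taylor's theorem, $|\Lambda(\chi V)|$ is at most a constant times the $C^2$ norm of $\chi V$. So $V\mapsto\Lambda(\chi V)$ is given by a distribution with compact support. Also $J((1-\chi)V)=0$, so $\Lambda((1-\chi)V)=\int V\,d\sigma$, where $d\sigma=(1-\chi)w^{-1}d\nu$ is a finite nonnegative measure on $\mathbb R$.

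Thus Lemma 2.3 applies. From $\Lambda(1)=0$ and (2.3), we get $\nu\{\infty\}=0$. For every even test function $\psi$, we get $\int\psi\,d\nu=\Lambda(w\psi)=0$. Hence $\nu=0$, a contradiction. □

From now on, $b$ is the probability density proportional to $\exp\{-1/(1-x^2)\}$ on $(-1,1)$, and zero elsewhere. It is an even test function, nonincreasing on $[0,\infty)$, with $b\le1$ and $b''(0)<0$.

**LEMMA 2.5.** *There is a symmetric $C^\infty$ density $h$, supported on a compact interval and positive inside it, with a strict global maximum at 0, such that:*

(a) *the set of global minimizers of $H$ is $K$, and $H''>0$ on $K$;*

(b) *if $X$ has density $h$, the vector $(M(X-t))_{t\in K}$ has a nonsingular covariance matrix.*

PROOF. Take $W=c+M''*\psi$ from Lemma 2.4(b). Choose $C$ so that

$$|\psi''(x)|\le C-1,\qquad \psi''(x)-\psi''(0)\le(C-1)\min(x^2,1). \tag{2.4}$$

Choose $A>C$ so that $A[b(0)-b(x)]>C\min(x^2,1)$ for $x\ne0$. For $B>1$, put

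$$u_B(x)=A\,(1_{[-B,B]}*b)(x)+A\,b(Bx),\qquad V_B=M*u_B-(M*u_B)(0).$$

The function $u_B$ is even and nonincreasing on $[0,\infty)$, so it is a positive mixture of indicators $1_{[-s,s]}$. The even function $M*1_{[-s,s]}$ has derivative $M(\theta+s)-M(\theta-s)\ge0$ for $\theta\ge0$. Therefore $V_B\ge0$. Next, $V_B(0)=V_B'(0)=0$ and

$$V_B''(\theta)=A\big[(M'*b)(\theta+B)-(M'*b)(\theta-B)\big]+A\int M''(\theta-x)b(Bx)\,dx .$$

So $V_B$ and its first two derivatives tend to 0 locally uniformly as $B\to\infty$.

In particular $JV_B\to0$. Hence $\Pi V_B=c_B+M''*\psi_B$, where $c_B\to0$ and $\psi_B\to0$ within a fixed finite-dimensional space of even test functions. Define

$$h_B=\psi''-\psi_B''+u_B,\qquad\text{so that}\qquad M*h_B=\text{const}+W+(V_B-\Pi V_B).$$

We show that $h_B/\int h_B$ has the required properties for large $B$.

The functions $\psi''-\psi_B''$ vanish off a fixed interval. For large $B$ they satisfy (2.4) with $C$ in place of $C-1$. The first term of $u_B$ is at most $A$, and equals $A$ on $[-B+1,B-1]$. By the choice of $A$, it follows that $h_B$ is positive on $(-B-1,B+1)$, vanishes elsewhere, and satisfies $h_B(x)<h_B(0)$ for $x\ne0$.

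For (a), fix a compact interval $I$ containing $K$ in its interior. The function $V_B-\Pi V_B$ and its derivative vanish on $K$, and its second derivative tends to 0 uniformly on $I$. So $V_B-\Pi V_B\ge-w/2$ on $I$ for large $B$. The same inequality holds off $I$, because there $w$ is bounded away from 0, while $V_B\ge0$ and $\Pi V_B\to0$ uniformly. Thus $W+V_B-\Pi V_B$ vanishes on $K$ and is everywhere at least $w/2$. This proves (a).

For (b), suppose $\sum_tc_tM''(x-t)=0$ for all $x$. Then $\sum_tc_te^{i\xi t}$ vanishes on the nonempty open set $\{\phi\ne0\}$, so all $c_t=0$. The finitely many functions $M''(\cdot-t)$ are therefore linearly independent on the line, and hence on $(-B-1,B+1)$ for large $B$. So no nontrivial combination of the $M(\cdot-t)$ is constant on that interval. □

REMARK. For the Cauchy, (a) has an explicit solution if compact support and the maximum at 0 are not required. Let $k=|K|$. For large $c$, the roots $u_j\pm iv_j$ of $c+\omega^2$ have $v_j>1$. Let $h$ be the average of the $k$ Cauchy densities with centers $u_j$ and scales $v_j-1$. The Poisson formula gives $H=\log\pi+k^{-1}\log(c+\omega^2)$.

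The rest of the argument follows the plan of Berk (1966) and of Diaconis and Freedman (1986). Bounds accurate to within powers of $n$ suffice, and they cover both priors at once. Until the end of the section, $\pi_n$ stands for either posterior.

**LEMMA 2.6.** *Let $h$ have compact support, and let $K_h$ be the set of global minimizers of $H$.*

(a) *For each compact interval $I$ of positive length, $\log\mu_n(I)=-\min_IS_n+O(\log n)$, with a nonrandom bound on the error.*

(b) *Almost surely, $\int\operatorname{dist}(\theta,K_h)\,\pi_n(d\theta)\to0$.*

PROOF. The $\theta_{ij}$ and $\Delta_{ij}$ are bounded, so

$$\int(1+|\theta|)\,m_n(d\theta)=O(n^2). \tag{2.5}$$

This gives the upper bound in (a). For the lower bound, integrate $fe^{-S_n}$ over a subinterval of length $|I|/n$ containing a minimizer. On this subinterval $S_n$ varies by $O(1)$.

For (b), the strong law and equicontinuity give $S_n/n\to H$ uniformly on compact sets, almost surely. Also $S_n(\theta)/n\to\infty$ as $|\theta|\to\infty$, uniformly in $n$. Fix $t\in K_h$ and $\eta>0$. There is $\zeta>0$ such that, eventually, $S_n(t)\le n(\min H+\zeta)$, while $S_n\ge n(\min H+2\zeta)$ on $\{\operatorname{dist}(\theta,K_h)\ge\eta\}$. By (a) and (2.5), the integral of $1+|\theta|$ over that set with respect to $\pi_n$ tends to 0. □

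PROOF OF THEOREM 1. Take $h$ from Lemma 2.5. Around the points $t\in K$, choose disjoint closed intervals $I_t$ of a common small radius, on which $H''\ge2c>0$. Almost surely, $S_n''/n\to H''$ uniformly on $I_t$, so eventually $S_n''\ge cn$ there. Then

$$0\le S_n(t)-\min_{I_t}S_n\le \frac{S_n'(t)^2}{2cn}=O_P(1),$$

because $S_n'(t)$ is a sum of independent bounded variables with mean $H'(t)=0$. By Lemma 2.6(a),

$$\log\mu_n(I_t)=-S_n(t)+O_P(\log n). \tag{2.6}$$

The vector $n^{-1/2}(S_n(t)-n\min H)_{t\in K}$ converges in law to a centered normal vector $(Z_t)$, which is nonsingular by Lemma 2.5(b). Let $p_t$ be the probability that $Z_t$ is the smallest coordinate. The $p_t$ are positive and sum to 1.

Let $T_n$ minimize $S_n$ over $K$. Then $P\{T_n=t\}\to p_t$. The differences between the $S_n(t)$ are of exact order $\sqrt n$ in probability, so (2.6) and Lemma 2.6(b) give $\pi_n(I_{T_n})\to1$ in probability. Using Lemma 2.6(b) again, $d(\pi_n,T_n)\to0$ in probability. Hence $P\{d(\pi_n,t)<\eta\}\to p_t$ for small $\eta$.

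It follows that the event $\{d(\pi_n,t)<\eta\text{ infinitely often}\}$ has positive probability. It is invariant under finite permutations of the data, so it has probability 1 by the zero–one law of Hewitt and Savage (1955). With Lemma 2.6(b), this proves (1.2).

Finally, suppose $M$ is real analytic and $h$ is any compactly supported density. Then $H$ is real analytic and tends to infinity at $\pm\infty$, so $K_h$ is finite. By Lemma 2.6(b), any limit set is contained in $K_h$. □

## 3. The second construction

Only the standing assumptions are needed here. Suppose the sample contains one very large positive value and one very large negative value, whose average is near $t$. Under the symmetrized prior, the most plausible explanation is that they come from one mirror pair of atoms of $F$. This requires only one unusual draw from $g$, and it forces $\theta$ to equal their average. The posterior then moves to $t$, almost regardless of the other observations.

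The first lemma shows that anything two outliers can bring about will happen infinitely often for most $h$.

**LEMMA 3.1.** *Let $E_n\subset\mathbb R^n$ be Borel sets, invariant under permutation of coordinates. Suppose that for every symmetric density $h_0$ and every $n\ge5$, there are $C^\infty$ densities $q_1,q_2$, with compact supports disjoint from $[-n,n]$, such that*

$$\int_{E_n}q_1(x_1)q_2(x_2)\prod_{i=3}^nh_0(x_i)\,dx\ \ge\ \tfrac14. \tag{3.1}$$

*Then, for a residual set of $h$ in $\mathcal S$, and likewise in $\mathcal S_\infty$, almost surely $(X_1,\dots,X_n)\in E_n$ for infinitely many $n$.*

PROOF. Write $P_h(E_n)$ for the probability of $E_n$ in sampling from $h$. Let $U_m$ be the set of $h$ with $P_h(E_n)>e^{-4}/5$ for some $n\ge m$. This set is open, since $|P_h(E_n)-P_{\tilde h}(E_n)|\le n\|h-\tilde h\|_1$.

To see that $U_m$ is dense, fix $h_0$. With $q_1,q_2$ chosen for $h_0$ and $n$, put

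$$h_n(x)=\Big(1-\frac4n\Big)h_0(x)+\frac1n\big[q_1(x)+q_1(-x)+q_2(x)+q_2(-x)\big].$$

Then $h_n\to h_0$ in whichever space is being used. Consider the event that one observation comes from the component $q_1$, one from $q_2$, and the rest from $h_0$. By (3.1),

$$P_{h_n}(E_n)\ge\frac14\cdot\frac{n(n-1)}{n^2}\Big(1-\frac4n\Big)^{n-2}\to\frac{e^{-4}}4 .$$

So $h_n\in U_m$ for large $n$.

If $h\in\bigcap_mU_m$, then $E_n$ occurs infinitely often with probability at least $e^{-4}/5$. The Hewitt–Savage law raises this probability to 1. □

For irregular $g$, the terms of (2.1) are hard to compare directly. We average under the prior instead.

**LEMMA 3.2.** *For every real $t$ and $\eta>0$, the sets $E_n=\{d(\bar\pi_n,t)<2\eta\}$ satisfy the hypothesis of Lemma 3.1.*

PROOF. Fix $n$ and $h_0$. Let $Q$ be the joint law, under the symmetrized prior, of $\theta$, the partition, the signs and the data, as described after Lemma 2.1. Put $I=(t-\eta,t+\eta)$ and $c=|t|+\eta$. For $A>0$, let

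$$D_A=\{\theta_{12}\in I,\ \Delta_{12}>A\},\qquad \tau(A)=\int_A^\infty g>0,\qquad Y=d(\bar\pi_n,\theta_{12}).$$

Both $D_A$ and $Y$ depend only on the data. We first show that

$$E_Q[Y;D_A]=E_Q\big[|\theta-\theta_{12}|;D_A\big]=o(\tau(A))\qquad(A\to\infty). \tag{3.2}$$

The first equality is the definition of the posterior. If 1 and 2 share a block and $D_A$ occurs, then $\varepsilon_1=-\varepsilon_2$, so $\theta=\theta_{12}$ and there is no contribution.

Given that 1 and 2 lie in different blocks, $\theta,\varepsilon_1,\varepsilon_2$ are independent with densities $f,g,g$. On $D_A$, we have $\varepsilon_1-\varepsilon_2>2A$ and $|2\theta+\varepsilon_1+\varepsilon_2|<2c$. So either $\varepsilon_1>A$ and $|2\theta+\varepsilon_2|>A-2c$, or $\varepsilon_2<-A$ and $|2\theta+\varepsilon_1|>A-2c$. Therefore the middle term of (3.2) is at most

$$2\tau(A)\iint_{|2\theta+x|>A-2c}(|\theta|+c)f(\theta)g(x)\,d\theta\,dx .$$

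The double integral tends to 0, which proves (3.2).

Let $T$ be the event that $\{1,2\}$ is a block with opposite signs and all other blocks are singletons. Given $T$, we have $\theta_{12}=\theta$ and $\Delta_{12}=\varepsilon_1$. Hence

$$Q(T\cap D_A)=Q(T)\,\tau(A)\int_If ,$$

where $Q(T)>0$. By (3.2), $E_Q[Y\mid T\cap D_A]\to0$.

Given $T\cap D_A$, the variable $\Delta_{12}$ has density $g/\tau(A)$ on $(A,\infty)$. It is independent of $V=(\theta_{12},X_3,\dots,X_n)$. The density of $V$ is strictly positive on $I\times\mathbb R^{n-2}$, and does not depend on $A$. Regard $Y$ as a function of $(V,\Delta_{12})$, and set

$$\Phi_A(v)=\frac1{\tau(A)}\int_A^\infty 1\{Y(v,x)\ge\eta\}\,g(x)\,dx .$$

We have shown that $\Phi_A\to0$ in probability under the law of $V$. The same then holds under any absolutely continuous law on $I\times\mathbb R^{n-2}$, and $0\le\Phi_A\le1$.

Apply this to the law that makes $\theta_{12}$ uniform on $I$ and, independently, $X_3,\dots,X_n$ a sample from $h_0$. Choose $A>n+c$ so that $\Phi_A$ has mean less than $\frac12$ under this law. By Fubini's theorem, there is a set $G$ of pairs $(x_1,x_2)$, of positive Lebesgue measure, on which $\theta_{12}\in I$, $\Delta_{12}>A$, and

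$$\int1\{Y<\eta\}\prod_{i=3}^nh_0(x_i)\,dx_i>\tfrac12 .$$

The set $G$ lies in the open quadrant $\{x_1>n,\ x_2<-n\}$. By the Lebesgue density theorem, $G$ fills more than half of some closed square $I_1\times I_2$ in that quadrant. Choose $C^\infty$ densities $q_i$ supported on $I_i$, so close to uniform in $L^1$ that $\int_Gq_1(x_1)q_2(x_2)\,dx>\frac12$. Since $Y<\eta$ and $\theta_{12}\in I$ imply $d(\bar\pi_n,t)<2\eta$, inequality (3.1) follows. □

PROOF OF THEOREM 2. Apply Lemmas 3.1 and 3.2 for all rational $t$ and rational $\eta>0$, and intersect the resulting residual sets. For $h$ in the intersection, almost surely $\liminf d(\bar\pi_n,t)=0$ for all rational $t$. This extends to all real $t$, since $|d(\pi,t)-d(\pi,s)|\le|t-s|$. □

## 4. The third construction

We now arrange that remote pairs control the posterior at every large $n$. Let $f$ be standard normal, and let $\ell$ be a Lipschitz constant for $M$. Note that $g(x)\le e^\ell\int_x^{x+1}g\to0$ as $x\to\infty$.

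For $k\ge1$, let $q_k\le2^k$ be a $C^\infty$ density supported in $[-L_k,L_k]$. These densities will be specified separately for the two parts of the theorem. Put

$$q(x)=\sum_{k\ge1}2^{-k-1}\big[q_k(x-a_k)+q_k(-x-a_k)\big],\qquad N_k=4^k .$$

Choose a nondecreasing sequence $y_n\ge1$ with $\int_{|x|>y_n}h_0\le2^{-n}$. The centers $a_k$ will be chosen inductively, subject to

$$a_k\ge2R_k+L_k,\qquad\text{where}\quad R_k=\max\{y_{N_k},\ a_1+L_1,\dots,a_{k-1}+L_{k-1}\}. \tag{4.1}$$

The terms of $q$ then have disjoint supports that move off to infinity. So $q$ is a symmetric $C^\infty$ density, bounded by 1 and vanishing on $[-1,1]$.

Give each observation from $h=(1-\beta)h_0+\beta q$ a *level*. With probability $1-\beta$, the level is 0 and $X_i$ is drawn from $h_0$. With probability $\beta2^{-k}$, the level is $k\ge1$ and $X_i=\pm(a_k+U_i)$, where the sign is fair and $U_i$ is drawn independently from $q_k$.

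A level $k\ge1$ is *matched* at time $n$ if it occurs with both signs among $X_1,\dots,X_n$. Let $k_n$ be the highest matched level. Call a pair $i<j\le n$ *leading* if its members have level $k_n$ and opposite signs. Let $\Theta_n$ be the set of $\theta_{ij}$ for leading pairs. For a leading pair, with $k=k_n$,

$$|\theta_{ij}|=\tfrac12|U_i-U_j|\le L_k,\qquad \big||\Delta_{ij}|-a_k\big|\le L_k. \tag{4.2}$$

**LEMMA 4.1.** *Given the $q_k$, the $a_k$ can be chosen so that, almost surely, $k_n\to\infty$ and for all large $n$,*

$$n<N_{k_n},\qquad \int_{\theta\notin\Theta_n}(1+|\theta|)\,\bar\pi_n(d\theta)\le\frac1{k_n}. \tag{4.3}$$

PROOF. The probability that level $k+1$ is unmatched at time $N_k$ is at most $2\exp(-\beta2^{k-2})$, which is summable. So almost surely $k_n\to\infty$. Since level $k_n+1$ is unmatched at time $n$, it also follows that $n<N_{k_n}$ eventually. By the Borel–Cantelli lemma again, for large $n$ all level-0 observations among the first $n$ lie in $[-y_n,y_n]$. Fix such an $n$ and write $k=k_n$.

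Every pair that is not leading satisfies

$$|\Delta_{ij}|\le R_k+3|\theta_{ij}|. \tag{4.4}$$

There are three cases. If both levels are below $k$, then $|\Delta_{ij}|\le R_k$. If the levels are equal and at least $k$, the signs must agree, so $|\Delta_{ij}|\le|\theta_{ij}|$. If the levels differ and the higher is at least $k$, then by (4.1) one observation is at least twice the other in absolute value, so $|\Delta_{ij}|\le3|\theta_{ij}|$.

Consider the measure $e^{S_n(0)}\mu_n$, which is proportional to $\bar\pi_n$. We have $|S_n(\theta)-S_n(0)|\le N_k\ell|\theta|$. By (2.1) and (4.4), the integral of $1+|\theta|$ off $\Theta_n$ with respect to this measure is at most

$$C_k=\int(1+|\theta|)f(\theta)e^{N_k\ell|\theta|}\,d\theta+\frac{\kappa N_k^2e^{\ell R_k}}{g(0)}\,\sup_\theta\,(1+|\theta|)f(\theta)e^{(N_k+3)\ell|\theta|}.$$

This is finite because $f$ is normal. By (4.2), each leading pair contributes mass at least $c_k/g(a_k)$, where

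$$c_k=\kappa f(L_k)e^{-(N_k+1)\ell L_k}>0 .$$

Neither $C_k$ nor $c_k$ involves $a_k,a_{k+1},\dots$. So we may choose $a_k$ to satisfy (4.1) and $g(a_k)\le c_k/(kC_k)$. Then (4.3) holds. □

PROOF OF THEOREM 3(a). Choose $t_k\in K$ so that each point of $K$ is the limit of a subsequence. Put

$$q_k(u)=\tfrac k2\big[b(k(u-t_k))+b(k(u+t_k))\big],\qquad L_k=|t_k|+1 .$$

With $k=k_n$, each point of $\Theta_n$ lies within $1/k$ of $\{0,t_k,-t_k\}\subset K$. Also $\operatorname{dist}(\theta,K)\le|\theta|$. So Lemma 4.1 gives $\int\operatorname{dist}(\theta,K)\,\bar\pi_n(d\theta)\le2/k_n\to0$.

Now let $n=2^k$, and let $G_k$ be the following event. Exactly two of the first $n$ observations have level $k$ or higher. Both have level $k$; one is positive with $|U_i-t_k|<1/k$, and the other is negative with $|U_j+t_k|<1/k$. Then

$$P(G_k)\ge n(n-1)\Big(\frac{\beta}{4n}\Big)^2\Big(1-\frac{2\beta}n\Big)^{n-2}\to\frac{\beta^2e^{-2\beta}}{16}>0 .$$

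On $G_k$, we have $k_n=k$, and $\Theta_n$ is a single point within $1/k$ of $t_k$.

Fix $t\in K$ and a subsequence along which $t_k\to t$. With positive probability, $G_k$ occurs infinitely often along this subsequence. By (4.3), $\liminf d(\bar\pi_n,t)=0$ with positive probability, and hence almost surely by the Hewitt–Savage law. Applying this to a countable dense subset of $K$ gives (1.2). □

PROOF OF THEOREM 3(b). We may assume that $r_n$ is positive and increases to infinity. Let $V_1,V_2,\dots$ be independent with density $b$. Almost surely, the numbers

$$0\quad\text{and}\quad\tfrac12|V_i-V_j|,\qquad1\le i<j\le N_k, \tag{4.5}$$

are all distinct. Choose $z_k>0$ so that, with probability at least $1-2^{-k}$, any two of them are at least $z_k$ apart. Almost surely, this separation holds for all large $k$. Next choose $L_k\ge1$ so large that

$$z_kL_k\ge2r_{N_k}+2,\qquad N_k^2(1+L_k)\exp\{-\tfrac12z_k^2L_k^2+2(N_k+1)\ell L_k\}\le\frac1k. \tag{4.6}$$

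Let $q_k(u)=b(u/L_k)/L_k$, and choose the $a_k$ by Lemma 4.1. For an observation of level $k$ we may take $U_i=L_kV_i$, with the $V_i$ independent of the levels and signs.

Let $n$ be large and $k=k_n$. Let $T_n$ be the point of $\Theta_n$ nearest to 0. By (4.2) and the separation in (4.5), $|T_n|\ge z_kL_k\ge2r_n+2$. Moreover, every other $\theta\in\Theta_n$ has $|\theta|\ge|T_n|+z_kL_k$.

The $\theta_{ij}$ are almost surely distinct, so each atom of $\bar\pi_n$ comes from one term of (2.1). Comparing the factors $f$, $e^{-S_n}$ and $1/g$ in turn, we get for these $\theta$

$$\frac{\bar\pi_n\{\theta\}}{\bar\pi_n\{T_n\}}\le\exp\{-\tfrac12z_k^2L_k^2+2N_k\ell L_k+2\ell L_k\}.$$

Together with (4.3) and (4.6), this gives

$$\int_{\theta\ne T_n}(1+|\theta|)\,\bar\pi_n(d\theta)\le\frac2k .$$

Hence $\bar\pi_n\{T_n\}\to1$, and $|\bar\theta_n|\ge(1-2/k)|T_n|-2/k>r_n$ once $k\ge4$.

Finally, $\bar\theta_n$ is an odd function of the data, and $h$ is symmetric. So $P\{\bar\theta_n>r_n\}$ and $P\{\bar\theta_n<-r_n\}$ both tend to $\frac12$. By the Hewitt–Savage law, each event occurs infinitely often almost surely. □

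## 5. A criterion for the plain prior

Here $\pi_n$ is the plain posterior, with density proportional to $fe^{-S_n}$, and $M$ is continuous.

PROOF OF THEOREM 4. Suppose $M$ is strictly convex, with Lipschitz constant $\ell$. By the strong law and symmetry, for each $\theta\ne0$, almost surely

$$\frac{S_n(\theta)-S_n(0)}n\to\int\big[\tfrac12M(x-\theta)+\tfrac12M(x+\theta)-M(x)\big]h(x)\,dx>0 .$$

Given $\eta>0$, there is therefore $\zeta>0$ such that the left side is eventually at least $2\zeta$ at $\theta=\pm\eta$. By convexity, it is then at least $2\zeta$ whenever $|\theta|\ge\eta$. It is at most $\zeta$ for $|\theta|\le\zeta/\ell$. Hence

$$\int_{|\theta|\ge\eta}(1+|\theta|)\,\pi_n(d\theta)=O(e^{-n\zeta}).$$

This proves consistency of the posterior, and also of its mean.

For the converse there are three cases.

*Case 1: $M$ is not convex.* By continuity, $M(a-t)+M(a+t)<2M(a)$ for some $a$ and $t$. If $h$ is symmetric and supported close enough to $\pm a$, then $H=M*h$ has $H(t)<H(0)$. Choose compact intervals $I$ about 0 and $I'$ about $t$ with $\max_{I'}H<\min_IH$. Almost surely $S_n/n\to H$ uniformly on compact sets, so $\pi_n(I)/\pi_n(I')\to0$.

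*Case 2: $M$ is convex, but affine on some interval $[a-3\eta,a+3\eta]$.* Let $h$ be symmetric and supported within $\eta$ of $\pm a$. Then $S_n$ is affine on $[-2\eta,2\eta]$. So throughout one of the intervals $[-2\eta,-\eta]$ and $[\eta,2\eta]$, the function $e^{-S_n}$ is at least its maximum over $[-\eta,\eta]$. Hence $\pi_n[-\eta,\eta]$ is bounded away from 1.

*Case 3: $M$ is convex, but not Lipschitz.* Then $M(x-2)-M(x-1)\to-\infty$ as $x\to\infty$. The sets $E_n=\{S_n(2)\le S_n(1)\}$ therefore satisfy (3.1) when $q_1$ and $q_2$ are supported far enough to the right. By Lemma 3.1, there is a symmetric $h$ under which $E_n$ occurs infinitely often almost surely. On $E_n$, the convex function $S_n$ is nonincreasing on $(-\infty,1]$. So $\pi_n[\frac12,1]\ge c\,\pi_n[-\frac12,\frac12]$, where $c>0$ depends only on $f$. Again $\pi_n$ is inconsistent. □
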